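# Group bridge regression: a short proof of the oracle property

Claude

*Autonomous unpublished manuscript*

## Abstract

Group bridge estimators select groups of covariates and estimate their effects in a single step. In this paper we give a short, self-contained proof of their oracle property when the number of covariates diverges. Both sparsity and asymptotic normality follow from one fact: the projection of the residual onto the relevant covariates tends to zero. The theorem as stated by Park and Yoon (2011) needs a correction, because one of its conditions uses the sum of the weights of the irrelevant groups where the smallest weight is required. We show by example that both conclusions can fail without this correction. We then prove the corrected theorem in full, under weaker conditions on the tuning parameter and the design.

*Key words:* Bridge regression, Group selection, Oracle property, Penalized regression, Projection.

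## 1 Introduction

Penalized least squares is widely used when a regression has many covariates and only some of them matter. A common benchmark for such a method is the oracle property (Fan and Li, 2001). It asks that the irrelevant covariates be removed, and that the other coefficients be estimated as accurately as by least squares in the true submodel.

We work with the model

$$Y=X\beta_0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p_n$ matrix. Its columns are standardized, so each has mean zero and squared Euclidean norm $n$. Centering $Y$ then has no effect on the estimators below.

Frank and Friedman (1993) introduced the bridge penalty, and Knight and Fu (2000) derived its asymptotics in fixed dimension. Huang et al. (2008) established the oracle property for diverging $p_n$. Huang et al. (2009) applied the penalty to the $L_1$ norms of groups. Park and Yoon (2011) applied it, with weights, to their Euclidean norms. Their Theorem 2 is our subject; we refer throughout to their manuscript of January 10, 2011.

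The closest earlier proof is that of Huang et al. (2008), which Park and Yoon adapt. It rescales the parameter by a convergence rate, splits an increment of the objective function into four terms, and compares these terms over a ball. Normality is then derived from a separate expansion and the Lindeberg–Feller theorem. We replace these steps by two first-order equations and one projection. We need consistency but no rate, and we use no largest eigenvalue and no central limit theorem.

The ingredients have precedents. Projecting off the relevant covariates is standard for the lasso (Zhao and Yu, 2006; Wainwright, 2009) and was used for the scad by Kim et al. (2008). Huang et al. (2009) multiply the first-order conditions by the estimated coefficients of the irrelevant groups. Chen et al. (2010) use optimality conditions to show that nonzero bridge coefficients cannot be small. Our contribution is to combine these ideas so that one estimate gives both halves of the theorem.

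In Section 2 we state the results and explain the correction. Section 3 contains the proofs, together with a converse showing that a condition on the smallest weight is unavoidable.

## 2 Group bridge estimators

In Section 2.1 we fix notation, and in Section 2.2 we state the theorems. Section 2.3 gives the counterexample to the original statement.

### 2.1 Background

Divide $\beta$ into groups $\beta_{(1)},\dots,\beta_{(m_n)}$ of sizes $d_1,\dots,d_{m_n}$. For $q>0$ and $\lambda_n,\tau_j\ge0$, a group bridge estimator $\hat\beta_n$ is any global minimizer of

$$\ell_n(\beta)=\|Y-X\beta\|^2+\lambda_n\sum_{j=1}^{m_n}\tau_j\|\beta_{(j)}\|^q.\tag{2.1}$$

The first $L_n$ groups are relevant and contain $k_n\ge1$ coefficients. The remaining $r_n=p_n-k_n\ge1$ coefficients are zero. Accordingly we write $\beta_0=(\beta_{10},0)$, $\hat\beta_n=(\hat\beta_{1n},\hat\beta_{2n})$ and $X=(X_1,X_2)$. Let $\Sigma_n=X^TX/n$ have smallest eigenvalue $\rho_{1n}$, and put

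$$\Sigma_{1n}=X_1^TX_1/n,\qquad \eta_n=\lambda_n\sum_{j\le L_n}\tau_jd_j^{q/2},\qquad \tau_*=\min_{j>L_n}\tau_j.$$

### 2.2 Asymptotic properties

We use the following conditions.

(A1) (a) $\rho_{1n}>0$; (b) $(p_n+\eta_n)/(n\rho_{1n})\to0$.

(A2) (a) $n^{-1}\lambda_n^2\sum_{j\le L_n}\tau_j^2d_j^{q-1}\to0$; (b′) $\lambda_n\tau_*\,n^{-q/2}\rho_{1n}^{1-q}\,r_n^{-(2-q)/2}\to\infty$.

(A3) The absolute values of the entries of $\beta_{10}$ lie in a fixed interval $[b_0,b_1]\subset(0,\infty)$.

(A4) The eigenvalues of $\Sigma_{1n}$ are at least a fixed $\delta_1>0$.

Park and Yoon assume all of these except (A2)(b′). They also bound the eigenvalues of $\Sigma_{1n}$ from above and require $n^{-1/2}\max_i\|w_i\|^2\to0$ for the rows $w_i$ of $X_1$. We need neither assumption. Their condition (A2)(b) is

$$\lambda_nT_n\,n^{-q/2}\left(\frac{\rho_{1n}}{p_n+\eta_n}\right)^{(2-q)/2}\to\infty,\tag{2.2}$$

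where $T_n$ is the sum of the weights of the irrelevant groups.

Section 2.3 shows that (2.2) does not suffice. The sum enters through their inequality (5.3), which bounds the penalty from above at a point where a lower bound is needed. The lower bound involves $\tau_*$, so the corrected condition is (2.2) with $\tau_*$ in place of $T_n$. Since $\rho_{1n}\le1$ and $r_n\le p_n$, the corrected condition implies (A2)(b′). Thus Theorem 2 below contains the corrected theorem, and it contains the original one whenever $T_n=O(\tau_*)$.

**Theorem 1.** (Consistency). *Let $q>0$. Under* (A1) *and* (A3),

$$\|\hat\beta_n-\beta_0\|^2=O_p\big((p_n+\eta_n)/(n\rho_{1n})\big)=o_p(1).$$

**Theorem 2.** (Oracle property). *Let $0<q<1$. Under* (A1)–(A4) *the following hold.*

(i) (Sparsity) $P(\hat\beta_{2n}=0)\to1$.

(ii) (Asymptotic normality) *For any nonzero vectors $\alpha_n\in\mathbb R^{k_n}$, with $s_n^2=\sigma^2\alpha_n^T\Sigma_{1n}^{-1}\alpha_n$,*

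$$n^{1/2}s_n^{-1}\alpha_n^T(\hat\beta_{1n}-\beta_{10})\to_D N(0,1).$$

The original statement of (ii) has the factor $n^{-1/2}$. This is a misprint for $n^{1/2}$, the factor used in its proof.

### 2.3 A counterexample

Fix $0<q<1$. For $n\ge4$ take $d_j=\tau_j=1$, $p_n=\lfloor n^{1/2}\rfloor$, $\lambda_n=n^{q/3}$ and $\beta_0=(1,0,\dots,0)^T$. Since $p_n\le n-1$, we can choose a centered design, with uniformly bounded entries in its first column, such that

$$\Sigma_n=\begin{pmatrix}S&0\\0&I\end{pmatrix},\qquad S=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

Then $\rho_{1n}=1/2$, $\Sigma_{1n}=1$ and $T_n=p_n-1$. The expression in (2.2) has order $n^{q/12}$, and all the other original conditions hold as well.

Let $\hat b$ and $\bar b$ be the first two coordinates of $\hat\beta_n$ and of the least squares estimator, respectively. Because $\Sigma_n$ is block diagonal, $\hat b$ minimizes

$$n(b-\bar b)^TS(b-\bar b)+\lambda_n\sum_{k=1}^2|b_k|^q.$$

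Comparing with $b=\bar b$ and using $|x|^q-|y|^q\le|x-y|^q$ gives $\frac n2\|\hat b-\bar b\|^2\le2\lambda_n\|\hat b-\bar b\|^q$. Hence

$$\big(n^{1/2}\|\hat b-\bar b\|\big)^{2-q}\le4n^{-q/6}\to0,$$

and $n^{1/2}(\hat b-(1,0)^T)\to_DN(0,\sigma^2S^{-1})$. Therefore $P(\hat\beta_{2n}=0)\to0$, and the statistic in (ii) converges to $N(0,4/3)$. Both conclusions fail, even with the usual weights $\tau_j=\sqrt{d_j}$.

## 3 Appendix

Sections 3.1 and 3.2 give the whole proof of the oracle property. Section 3.3 gives the converse.

### 3.1 Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto the column space of $X$, and let $\Delta=\hat\beta_n-\beta_0$. In $\ell_n(\hat\beta_n)\le\ell_n(\beta_0)$, cancel $\|(I-\Pi)\epsilon\|^2$ and drop the penalty on the left. By (A3),

$$\|X\Delta-\Pi\epsilon\|^2\le\|\Pi\epsilon\|^2+b_1^q\eta_n.$$

Thus $n\rho_{1n}\|\Delta\|^2\le\|X\Delta\|^2\le4\|\Pi\epsilon\|^2+2b_1^q\eta_n$. Since $E\|\Pi\epsilon\|^2=\sigma^2p_n$, Markov's inequality finishes the proof. ∎

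### 3.2 Proof of Theorem 2

Let $e=Y-X\hat\beta_n$, and let $H$ be the orthogonal projection onto the column space of $X_1$. We work on the event $\|\hat\beta_n-\beta_0\|\le b_0/2$, whose probability tends to one by Theorem 1. On this event $\|\hat\beta_{(j)}\|\ge b_0d_j^{1/2}/2$ for $j\le L_n$.

The function $(b,s)\mapsto\ell_n(b,s\hat\beta_{2n})$ is minimized at $(\hat\beta_{1n},1)$. It is differentiable there, because the relevant groups are nonzero and the penalty on the other groups is a constant times $s^q$. Setting its derivatives to zero gives

$$X_1^Te=\frac{q\lambda_n}{2}\Big(\tau_j\|\hat\beta_{(j)}\|^{q-2}\hat\beta_{(j)}\Big)_{j\le L_n},\qquad
\hat\beta_{2n}^TX_2^Te=\frac{q\lambda_n}{2}\sum_{j>L_n}\tau_j\|\hat\beta_{(j)}\|^q.\tag{3.1}$$

The first equation, (A4) and (A2)(a) yield the estimate on which both parts rest:

$$\|He\|^2\le\frac{\|X_1^Te\|^2}{n\delta_1}\le\frac{(b_0/2)^{2q-2}}{\delta_1}\cdot\frac{\lambda_n^2}{n}\sum_{j\le L_n}\tau_j^2d_j^{q-1}\to0.\tag{3.2}$$

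**Proof of (i).** Since $(I-H)X_1=0$,

$$e=He+(I-H)\epsilon-(I-H)X_2\hat\beta_{2n}.\tag{3.3}$$

Put $v=X_2^T\{He+(I-H)\epsilon\}$. For each column $x$ of $X_2$ we have $|x^THe|\le n^{1/2}\|He\|$ and $E\{x^T(I-H)\epsilon\}^2\le n\sigma^2$. Hence $\|v\|^2=O_p(nr_n)$.

Substituting (3.3) into the second equation of (3.1) gives

$$\|(I-H)X_2\hat\beta_{2n}\|^2+\frac{q\lambda_n}{2}\sum_{j>L_n}\tau_j\|\hat\beta_{(j)}\|^q=\hat\beta_{2n}^Tv.$$

The vector $(I-H)X_2\hat\beta_{2n}$ has the form $X_1a+X_2\hat\beta_{2n}$, so its squared norm is at least $n\rho_{1n}\|\hat\beta_{2n}\|^2$. Write $t_j=\|\hat\beta_{(j)}\|$, and let $v_{(j)}$ be the part of $v$ belonging to group $j$. Then

$$\sum_{j>L_n}\Big(n\rho_{1n}t_j^2+\tfrac q2\lambda_n\tau_*t_j^q-t_j\|v_{(j)}\|\Big)\le0.$$

If $\hat\beta_{2n}\ne0$, some summand with $t_j>0$ is nonpositive. For that $j$ we have both $t_j\le\|v_{(j)}\|/(n\rho_{1n})$ and $\frac q2\lambda_n\tau_*\le t_j^{1-q}\|v_{(j)}\|$. So $\hat\beta_{2n}\neq0$ forces

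$$\tfrac q2\lambda_n\tau_*\le(n\rho_{1n})^{q-1}\max_{j>L_n}\|v_{(j)}\|^{2-q}.\tag{3.4}$$

The right side is $O_p\big(n^{q/2}\rho_{1n}^{q-1}r_n^{(2-q)/2}\big)$. By (A2)(b′), the probability of (3.4) tends to zero.

**Proof of (ii).** Let $\tilde\beta_{1n}=(X_1^TX_1)^{-1}X_1^TY$ be the oracle estimator. When $\hat\beta_{2n}=0$ we have $He=X_1(\tilde\beta_{1n}-\hat\beta_{1n})$, so the Cauchy–Schwarz inequality gives

$$n^{1/2}s_n^{-1}\big|\alpha_n^T(\hat\beta_{1n}-\tilde\beta_{1n})\big|\le\|He\|/\sigma.$$

By (i) and (3.2), the left side is $o_p(1)$. Finally, $n^{1/2}s_n^{-1}\alpha_n^T(\tilde\beta_{1n}-\beta_{10})$ is exactly $N(0,1)$ under (1.1). ∎

**Remarks.**

(i) The algebra above holds for each realization of the data, and the moment bounds involve neither $\lambda_n$ nor $\tau_j$. The proof therefore also covers data-dependent choices such as $\tau_j=\|\hat\beta_{(j)}^{OLS}\|^{-1}$, provided the limits in (A1) and (A2) hold in probability.

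(ii) Normality of the errors is used only in the last sentence of the proof. For i.i.d. errors with mean zero and variance $\sigma^2$, the oracle statistic equals $\sum_ic_i\epsilon_i/\sigma$, where $\sum_ic_i^2=1$ and $c_i^2\le\|w_i\|^2/(n\delta_1)$. By the Lindeberg–Feller theorem it is asymptotically $N(0,1)$ if $\max_i\|w_i\|^2=o(n)$. Taking $d_j=\tau_j=1$ then recovers Theorem 2 of Huang et al. (2008), since their condition $\lambda_nn^{-q/2}(\rho_{1n}/\sqrt{p_n})^{2-q}\to\infty$ implies (A2)(b′).

(iii) For normal errors, the Gaussian tail bound and a union bound show that the largest squared entry of $v$ is $O_p(n\log(2r_n))$. By (3.4), $r_n$ in (A2)(b′) may then be replaced by $\log(2r_n)\max_{j>L_n}d_j$.

### 3.3 Theorem 3 and its proof

**Theorem 3.** *Let $0<q<1$, and assume* (A1), (A2)(a), (A3) *and $\inf_n\rho_{1n}>0$. If $P(\hat\beta_{2n}=0)\to1$, then $\lambda_n\tau_*n^{-q/2}\to\infty$.*

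Under these assumptions, (A2)(b′) is therefore necessary and sufficient for sparsity when $r_n$ is bounded. When $r_n$ diverges and the group sizes are bounded, the sufficient condition in Remark (iii) is within a logarithmic factor of the necessary one.

**Proof.** Condition (A4) holds with $\delta_1=\inf_n\rho_{1n}$, and (3.2) did not use (A2)(b′), so $\|He\|=o_p(1)$. Let $x$ be a column from an irrelevant group of weight $\tau_*$. When $\hat\beta_{2n}=0$, changing the coefficient of $x$ to $\pm n^{-1/2}$ cannot decrease $\ell_n$. Thus $2n^{-1/2}|x^Te|\le1+\lambda_n\tau_*n^{-q/2}$. By (3.3), with probability tending to one,

$$2n^{-1/2}|x^T(I-H)\epsilon|\le2+\lambda_n\tau_*n^{-q/2}.$$

The variable $n^{-1/2}x^T(I-H)\epsilon$ is centered normal with variance $\sigma^2\|(I-H)x\|^2/n\ge\sigma^2\rho_{1n}$. It exceeds any fixed bound with probability bounded away from zero, so the right side must tend to infinity. ∎
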